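# On the Valuation of Insurance Contracts from Bivariate Transition Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate transition rates have been proposed as a way for a central provider to supply insurers with a non-Markov valuation basis while withholding the individual data. We ask which contracts the recipient of such a table can value. The true bivariate rates do not determine contracts in which three or more claims interact. We show that the estimated table nevertheless allows these contracts to be valued, provided that the portfolio is not too large. For $n$ right-censored histories tabulated on $M$ time cells, a contract of order $k\ge4$ can be valued with uniform consistency if and only if $n=o(M^{\gamma_k})$, where $\gamma_k=2k(k-2)/(k^2-k-4)$. Near this threshold we find the minimax rate, which deteriorates as $n$ grows. The exponent is smallest at $k=7$. Consequently, the probability of remaining claim-free, and equally the whole law of the claim history, can be estimated from the table if and only if $n=o(M^{35/19})$.

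## 1 Introduction

Landmark estimators permit inference in multi-state models without a Markov assumption, see Putter & Spitoni [13]. Christiansen [8] used the underlying univariate rates for reserving. Bathke & Christiansen [2] added bivariate rates in order to reach second moments and certain path-dependent payments, and Bathke [1] constructed estimators for them. An alternative is to estimate separately for each contract, as in Christiansen & Furrer [9] and Bathke & Furrer [3]. One argument for the bivariate approach, given in [1, Section 6], is that the estimates can be produced once and passed on in place of the data.

This raises the question of which contracts the recipient can value. One would expect only those whose value is a function of the univariate and bivariate rates. We show that this expectation is wrong. An individual with $k$ claims contributes to $\binom k2$ cells of the table. If time cells are read as vertices, these contributions form a clique, and the number of such cliques can be estimated until the table becomes too full. For $n$ individuals and $M$ time cells, the critical size is $n=M^{\gamma_k}$ with the following exponents.

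| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma_k$ | 3 | 2 | 15/8 | 24/13 | 35/19 | 24/13 | 63/34 | $\to2$ |

Our main result, Theorem 6.1, gives the threshold for every Lipschitz contract on a recurrent claim history. The condition is necessary and sufficient, except for a logarithmic gap when the highest order of the contract is three.

The closest earlier work concerns random hypergraphs. Bresler, Guo & Polyanskiy [5] and Bresler, Guo, Polyanskiy & Yao [6] study the reconstruction of a $k$-uniform hypergraph from its pairwise projection. In our notation, the threshold found in [6] for pair counts is $n=M^{2k/(k+1)}$. Gong, Li & Xu [10] treat noisy projections and detection against an Erdős–Rényi graph, and Morgan & Guo [12] give sufficient conditions for reconstruction with mixed hyperedge sizes. Since $\gamma_k>2k/(k+1)$ for all $k\ge3$, our estimators work beyond the reconstruction threshold. The cubic scale is known from Brennan, Bresler & Nagaraj [4], who compare random intersection graphs and matrices with models having independent entries. Karjalainen & Leskelä [11] estimate the parameters of a binomial intersection graph when $n$ and $M$ are comparable. In our problem the pair intensities are unknown, and the lower bounds must compare two models that both contain many cliques. To our knowledge, the thresholds for $k\ge4$ have not appeared before.

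Several of our tools are borrowed. The estimator extends the signed triangle count of Bubeck, Ding, Eldan & Rácz [7]. The lower bound uses moment matching and Charlier polynomials, see Wu & Yang [16], together with an expansion in unobserved independent variables in the spirit of Sohn & Wein [14]. For $k=3$ we hide a change of covariance in a random mean, following Wang, Brown, Cai & Levine [15].

Sections 2 and 3 fix the model and the notation, and Section 4 defines tables and contracts. Section 5 contains the estimator and the lower bound. Section 6 derives the classification of contracts, which Section 7 illustrates. Three auxiliary lemmas are proved in the Appendix.

## 2 Multi-state modelling framework

Let $Z$ be a càdlàg jump process on a finite state space, with state indicators $I_i$ and square-integrable counting processes $N_e$ for the transitions $e=(i,j)$, $i\neq j$. We work within one landmark class, so that $Z(0)=1$, and scale the horizon to $1$. The censoring time $R$ is independent of $Z$, and $G(t):=\mathbb P(R\ge t)$.

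Fix a set $\mathcal E$ of transitions, which we call *claims*. The claim history is
$$X:=\{(t,e)\in(0,1]\times\mathcal E:\ N_e\text{ jumps at }t\}.$$
Let $\mathbb X_k$ be the set of lists $x=((t_1,e_1),\dots,(t_k,e_k))$ with $0<t_1<\dots<t_k\le1$ and $e_i\in\mathcal E$. Integration over $\mathbb X_k$ means integration over the times and summation over the types. A function on $\mathbb X_k$ is called Lipschitz if it is Lipschitz in the times, in the $\ell^1$ norm, for each choice of types.

**Assumption 2.1.** A constant $L\ge1$ is fixed, and the following hold.

a) For every $k\geq 1$ there is an $L^k$-Lipschitz function $\rho_k:\mathbb X_k\to[0,L^k]$ such that, for all measurable $f\ge0$,
$$\mathbb E\sum_{x\subseteq X,\ |x|=k}f(x)=\int_{\mathbb X_k}f\rho_k .$$

b) $G(1)\ge1/L$.

We write $\mathcal P_L$ for the class of all such models. For suitable $L$ it contains any given Markov model with Lipschitz intensities, as well as mixtures of such models with uniform bounds. No smoothness is required of transitions outside $\mathcal E$.

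The positive results below hold for every $\mathcal E$. If $\mathcal E$ contains all transitions, then $X$ is the entire path. The negative results concern *recurrent claims*, by which we mean $\mathcal E\subseteq\{(1,j):j\ne1\}$, with returns to state 1 unrestricted. Onset of disability and admission to hospital are examples.

## 3 Notation

We put $[k]:=\{1,\dots,k\}$. For $k\ge3$ let $q:=\binom k2$ and
$$\gamma_k:=\frac{k(k-2)}{q-2},\qquad r_k:=\Big(\frac{n}{M^{\gamma_k}}\Big)^{(q-2)/2}.$$
We also set $r_1=r_2:=0$. Constants $c,C>0$, including those implicit in $O(\cdot)$, may depend on $k$, $L$, $\mathcal E$ and the contract. They never depend on $n$, $M$ or the model in $\mathcal P_L$. Limits are taken along sequences with $n\to\infty$ and $M\to\infty$.

## 4 Bivariate Tables and Contracts

Let $(Z^m,R^m)$, $m\le n$, be independent copies of $(Z,R)$.

**Definition 4.1.** The *table* consists of $n$ and the quantities
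$$\frac1n\sum_m N^m_e(t\wedge R^m),\qquad \frac1n\sum_m N^m_e(t\wedge R^m)\,N^m_{e'}(t'\wedge R^m),$$
$$\frac1n\sum_m \mathbb 1_{\{t\le R^m\}}I^m_i(t),\qquad \frac1n\sum_m \mathbb 1_{\{t\vee t'<R^m\}}I^m_i(t)\,I^m_{i'}(t'),$$
for all transitions $e,e'$, all states $i,i'$ and all $t,t'\in\{0,1/M,\dots,1\}$.

These are the occurrence and exposure processes of [1, Section 5], evaluated on a grid. The discretised Nelson–Aalen and Aalen–Johansen estimators are functions of them.

**Definition 4.2.** A *contract* is a function $F$ on $\bigcup_{k\ge0}\mathbb X_k$ that is Lipschitz on each $\mathbb X_k$ and bounded there by $C_F^{k+1}$, for some constant $C_F$. Its value is $V(F):=\mathbb E[F(X)]$. Put
$$\Delta_kF(x):=\sum_{x'\subseteq x}(-1)^{k-|x'|}F(x'),\qquad x\in\mathbb X_k .$$
The *orders* of $F$ are the integers $k\ge1$ with $\Delta_kF\not\equiv0$.

Möbius inversion expresses $F(X)$ as the sum of $\Delta_{|x|}F(x)$ over all $x\subseteq X$. Hence
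$$V(F)=F(\emptyset)+\sum_{k\ge1}\theta_k,\qquad \theta_k:=\int_{\mathbb X_k}\Delta_kF\,\rho_k,\qquad |\theta_k|\le C_F\frac{\big((1+C_F)L|\mathcal E|\big)^k}{k!}.\tag{4.1}$$
Cash flows with a two-dimensional canonical representation in the sense of [1, 2] are quadratic in the counting processes. They correspond to orders at most two.

**Definition 4.3.** A contract *can be valued* along a sequence $(n,M)$ if there are functions $\hat V$ of the table with $\sup_{\mathcal P_L}\mathbb P(|\hat V-V(F)|>\varepsilon)\to0$ for every $\varepsilon>0$.

## 5 Estimation of Higher Orders from a Bivariate Table

We would like to count cliques after centring each entry of the table. The means are unknown, so we remove them with local contrasts.

Let $h:=\lceil M/n\rceil/M$, so that $1/(n\wedge M)\le h\le2/(n\wedge M)$. The *blocks* are the intervals $(0,3h],(3h,6h],\dots$ contained in $(0,1]$. For a block $A$ with right endpoint $\tau_A$, let $g_A$ equal $2$ on the first third of $A$, $-1$ on the rest of $A$, and $0$ elsewhere. Then
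$$\int g_A=0,\qquad \int g_A^{k-1}=3hc_k,\qquad c_k:=\frac{2^{k-1}+2(-1)^{k-1}}3>0\quad(k\ge3).$$
Define $Y^m_{A,e}:=\int g_A(t)\mathbb 1_{\{t\le R^m\}}N^m_e(\mathrm dt)$. A *configuration* is a list $S=((A_1,e_1),\dots,(A_k,e_k))$ of increasing blocks and claim types. We write $x_S:=((\tau_{A_i},e_i))_{i\le k}$ and, for $k\ge3$,
$$W^S_{ij}:=\sum_{m=1}^nY^m_{A_i,e_i}Y^m_{A_j,e_j},\qquad \Pi_S:=\prod_{i<j}W^S_{ij}.$$
For $k\le2$ we put $c_k:=1$ and $\Pi_S:=\sum_m\prod_{i\le k}N^m_{e_i}(A_i\cap(0,R^m])$. All of these are functions of the table, and so is $\hat G(t):=\max\{1/L,\ n^{-1}\#\{m:R^m\ge t\}\}$.

**Definition 5.1.** The estimator of $\theta_k$ is
$$\hat\theta_k:=\frac1{n\,c_k^k}\sum_S\frac{\Delta_kF(x_S)}{\hat G(\tau_{A_k})}\,\Pi_S .$$

**Theorem 5.2.** *Let $F$ be a contract and $k\ge1$. If $r_k\le1$ and $n\wedge M$ is sufficiently large, then*
$$\sup_{\mathcal P_L}\mathbb E|\hat\theta_k-\theta_k|\le C\big(r_k+(n\wedge M)^{-1/2}\big).$$

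For $k\ge4$, the term $r_k$ cannot be removed by any other use of the table.

**Theorem 5.3.** *Consider recurrent claims, and let $k$ be an order of the contract $F$. There is $c>0$ such that the following hold for all sufficiently large $M$ and every function $\hat V$ of the table.*

*a) If $k\ge4$ and $n\ge M^{3/2}$, then $\sup_{\mathcal P_L}\mathbb P\big(|\hat V-V(F)|\ge c\,(r_k\wedge1)\big)\ge c$.*

*b) If $k=3$ and $n/(M^3\log^2M)\to\infty$, then $\sup_{\mathcal P_L}\mathbb P\big(|\hat V-V(F)|\ge c\big)\ge c$.*

Both proofs are given after the following remark.

**Remark 5.4.** A cell of the bivariate table has a mean count of order $n/M^2$. With independent cells, a centred count of $k$-cliques would have standard deviation of order $(M^k(n/M^2)^q)^{1/2}$. Dividing by the signal $n$ gives $r_k$. The cells are in fact dependent, and the two theorems show that this does not change the rate.

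*Proof of Theorem 5.2.* Let $k\ge3$, and put $p:=nh^2$ and $r^2:=p^{q-2}h^{4-k}$. If $M\le n$, then $r=r_k$. If $M>n$, then $r^2\le Cn^{-(q-k+2)}\le h$ for large $n$. So $r\le1$, and it suffices to prove the bound $C(r+h^{1/2})$. For $k\ge4$ we have $p\le1$, and for $k=3$ we have $r^2=nh^3$.

*Step 1: cumulants.* Let $N(A)$ be the number of claims of one individual in $A$. For distinct blocks $A_1,\dots,A_v$, Assumption 2.1 gives
$$\mathbb E\prod_i\binom{N(A_i)}{j_i}\le(3h|\mathcal E|L)^{\sum_i j_i}.$$
Expanding powers in binomial coefficients, we obtain for fixed exponents $l_i\ge1$
$$\mathbb E\prod_iN(A_i)^{l_i}\le Ch^v,\qquad \mathbb E\Big[\mathbb 1_{\{\max_iN(A_i)\ge2\}}\prod_iN(A_i)^{l_i}\Big]\le Ch^{v+1}.\tag{5.1}$$

Regard $W^S_{ij}$ as an edge between the blocks $A_i$ and $A_j$. By independence, a joint cumulant of such edges is $n$ times the corresponding cumulant for one individual. The latter is a fixed linear combination of products of moments. By (5.1), the joint cumulant of edges that involve $v$ distinct blocks is therefore $O(nh^v)$.

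A single edge satisfies a better bound. Since $\int g_{A_i}=0$ and $\rho_2$ is Lipschitz in its first time argument,
$$\mathbb E\,W^S_{ij}=n\iint g_{A_i}(t)\,g_{A_j}(t')\,\rho_2\big((t,e_i),(t',e_j)\big)\,G(t')\,\mathrm dt\,\mathrm dt'=O(nh^3).$$

The expectation of a product of edges is the sum, over all partitions of its factors, of the products of the cumulants of the classes. Consider a partition into $\beta$ classes, and let $D_i$ be the set of blocks involved in class $i$. If the class is a single edge, enlarge $D_i$ by one further block of the same configuration. Put $v_i:=|D_i|$ and $\sigma:=\sum_i(v_i-2)$. The term of this partition is then at most
$$C\prod_i nh^{v_i}=Cp^\beta h^\sigma\tag{5.2}$$
in absolute value.

*Step 2: the mean.* Let $\tilde\theta$ be the estimator with $G$ in place of $\hat G$. In $\mathbb E\,\Pi_S$, consider first the partition with one class, that is, the joint cumulant of all $q$ edges. Whenever the edges of a complete graph are split into several classes, two classes share a vertex. Hence (5.1) shows that this cumulant equals
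$$n\,\mathbb E\prod_i(Y^1_{A_i,e_i})^{k-1}+O(nh^{k+1})=n\int_{A_1\times\dots\times A_k}\prod_ig_{A_i}(t_i)^{k-1}\,\rho_k\,G(t_k)\,\mathrm dt+O(nh^{k+1}).$$
This in turn is
$$n(3hc_k)^k\Big[\rho_k(x_S)G(\tau_{A_k})+O\big(h+G(\tau_{A_k}-3h)-G(\tau_{A_k})\big)\Big].$$
The decrements of $G$ over the blocks sum to at most one, and the configurations cover $\mathbb X_k$ up to measure $O(h)$. These terms therefore contribute $\theta_k+O(h)$ to $\mathbb E\tilde\theta$.

There are $O(h^{-k})$ configurations, so by (5.2) a partition with $\beta\ge2$ contributes $O(p^{\beta-1}h^{\sigma-k+2})$. For $k\ge4$ this is $O(h)$ by Lemma A.1 a). For $k=3$ all $v_i$ equal $3$, and it is $O((nh^3)^{\beta-1})=O(r^2)$. We conclude that
$$|\mathbb E\tilde\theta-\theta_k|\le C(h+r^2),\qquad n^{-1}\sum_S|\mathbb E\,\Pi_S|\le C.\tag{5.3}$$

*Step 3: the variance.* We claim that
$$n^{-2}\sum_{S,S'}|\operatorname{Cov}(\Pi_S,\Pi_{S'})|\le C(r^2+h).\tag{5.4}$$
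The covariance is the sum over those partitions of the $2q$ factors in which some class contains factors from both products. A class has $v_i=2$ only if it consists of two edges over the same pair of blocks, and this pair is then common to $S$ and $S'$. There are $O(h^{-w})$ pairs $(S,S')$ that together use $w$ blocks. By (5.2), it suffices to bound
$$\Xi:=n^{-2}h^{-w}p^\beta h^\sigma=p^{\beta-2}h^{\sigma-w+4}$$
by $r^2+h$. If $\beta=1$, then $\Xi=1/n\le h$. Let $\beta\ge2$ from now on.

Suppose that $k\ge4$ and that $S$ and $S'$ use different sets of blocks. Lemma A.1 b), applied to the sets $D_i$ with $v_i\ge3$, gives $\sigma\ge w-3$. Thus $\Xi\le h$.

Suppose that $k\ge4$ and that $S$ and $S'$ use the same blocks. Put $p_*:=\max\{p,h^{2/(k+1)}\}\le1$. For $2\le v\le k$ we have
$$h^{v-2}\le p_*^{(v+1)(v-2)/2}=p_*^{\binom v2-1}.$$
The sets $D_i$ cover all pairs of blocks, so $\sum_i\binom{v_i}2\ge q$. Therefore
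$$\Xi\le h^{4-k}p_*^{\sum_i\binom{v_i}2-2}\le h^{4-k}p_*^{q-2}=\max\{r^2,h^{2k/(k+1)}\}\le r^2+h.$$

Finally, let $k=3$. Then $\Xi=(r^2)^{\beta-2}h^{6-w+\sum_i(v_i-3)}$. For $w=3,4,5,6$, the number of classes with $v_i=2$ is at most $3,1,0,0$, respectively. For $w=6$, some class has $v_i\ge4$. The exponent of $h$ is thus at least one, unless $w=\beta=3$ and all $v_i=2$. In that case $\Xi=r^2$.

This proves (5.4). Together with (5.3) it gives $\mathbb E|\tilde\theta-\theta_k|\le C(r+h^{1/2})$.

*Step 4: the censoring weights.* Let $U_A:=n^{-1}\sum_{S:A_k=A}\Delta_kF(x_S)\Pi_S$. By (5.3), (5.4) and the Cauchy–Schwarz inequality over the $O(1/h)$ blocks,
$$\Big\|\sum_A|U_A|\Big\|_{L^2}\le\sum_A|\mathbb E U_A|+\sum_A(\operatorname{Var}U_A)^{1/2}\le C(1+rh^{-1/2}).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\sup_t|\hat G(t)-G(t)|\|_{L^2}\le Cn^{-1/2}\le Ch^{1/2}$. Since $G,\hat G\ge1/L$, we obtain $\mathbb E|\hat\theta_k-\tilde\theta|\le C(h^{1/2}+r)$.

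For $k\le2$, the variable $\tilde\theta$ is an average of $n$ independent terms, each bounded by $C|X^m|^k$, and its mean is $\theta_k+O(h)$. Moreover $\|\sum_A|U_A|\|_{L^2}\le C$, so Step 4 applies again. ∎

*Proof of Theorem 5.3.*

*Step 1: a family of models.* Choose types $e_1,\dots,e_k$ and disjoint closed intervals $J_1<\dots<J_k$ in $(0,1)$, of positive length, on whose product $\Delta_kF$ does not vanish. Let $f_i$ and $\varphi_i$ be Lipschitz probability densities supported in $J_i$, with $f_i>0$ on the support of $\varphi_i$.

There is no censoring. An individual has at most one claim in each $J_i$. This claim has type $e_i$ and is followed by a return to state 1 at a fixed date shortly after $J_i$. For $\delta\in[0,\frac12]$, the history is drawn from the following mixture, with independent claim times in each component:

1. for each $i$, with probability $\eta$, one claim with density $f_i$;
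2. for each $i<j$, with probability $\eta$, two claims with densities $f_i$ and $f_j$;
3. for each $K\subseteq[k]$, with probability $\eta(1+\delta(-1)^{k-|K|})$, claims with densities $\varphi_i$, $i\in K$;
4. with the remaining probability, no claim.

Fix $\eta>0$ so small that the bounds of Assumption 2.1 a) hold with $L^k/2$ in place of $L^k$, and that the probability of at least one claim is at most $\frac12$. The value $V_\delta$ of $F$ satisfies
$$|V_\delta-V_0|=\eta\delta\,\Big|\int\Delta_kF\,\prod_i\varphi_i\Big|\ge c\delta.\tag{5.5}$$

A *site* $a$ of interval $i$ is the intersection of $J_i$ with a grid cell. Let $T_a$ be the number of individuals with a claim at $a$. For sites of different intervals, let $T_{aa'}$ be the number with claims at both. At grid times, the counting processes and state indicators of an individual are affine functions of its site indicators. The table is therefore a function of $n$ and the array $T$. We regard $\hat V$ as a function of $T$ and extend it arbitrarily to all integer arrays.

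*Step 2: Poisson sampling.* Let $\tilde{\mathbb E}_\delta$ denote expectation when the number of individuals is Poisson with mean $n$. Let $\xi_a$ count the individuals of kind 1 at $a$, and let $\xi_{aa'}$ count those of kind 2 at $(a,a')$. These are independent Poisson variables, independent also of the individuals of kind 3. Denote their means by $\lambda_a$ and $\lambda_{aa'}$.

Put $m_a:=\int_a\varphi_i$. From now on, sums run only over sites with $m_a>0$. For these sites and large $M$,
$$m_a\le C/M,\qquad\lambda_a\ge cn/M,\qquad\lambda_{aa'}\ge cn/M^2.\tag{5.6}$$

On bounded functions of integer arrays, let $u_a$ and $u_{aa'}$ be the operators that add one to the argument $T_a$ and $T_{aa'}$, respectively. They commute and are invertible. The forward differences in $\xi_a$ and $\xi_{aa'}$ act as
$$y_a:=u_a-1,\qquad y_{aa'}:=u_au_{a'}u_{aa'}-1 .$$

Let $0\le\Phi\le1$. Differentiating an expectation with respect to a Poisson mean produces a forward difference. Writing $u_i=u_{a_i}$ and $u_{ij}=u_{a_ia_j}$, we get
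$$\partial_\delta\tilde{\mathbb E}_\delta\Phi(T)=n\eta\sum_{a_1,\dots,a_k}m_{a_1}\cdots m_{a_k}\,\tilde{\mathbb E}_\delta[\mathcal D\Phi(T)],\tag{5.7}$$
where $a_i$ runs over the sites of interval $i$ and
$$\mathcal D=\sum_{K\subseteq[k]}(-1)^{k-|K|}\prod_{i\in K}u_i\prod_{\{i,j\}\subseteq K}u_{ij}=\sum_H\prod_{i\in H}(u_i-1)\prod_{\{i,j\}\in H}(u_{ij}-1).$$
Here $H$ runs over the collections of points and pairs of $[k]$ that together cover $[k]$. To see the second equality, write each $u$ as $1+(u-1)$ and note that the alternating sum removes all other collections.

*Step 3: a polynomial expansion.* We have $u_{ij}=(1+y_{ij})u_i^{-1}u_j^{-1}$ and
$$u_i^{-1}=\iota(y_i)+y_i^6u_i^{-1},\qquad \iota(y):=\sum_{l=0}^5(-y)^l.$$
So $\mathcal D$ differs from the fixed polynomial
$$\Psi:=\sum_H\prod_{i\in H}y_i\prod_{\{i,j\}\in H}\big((1+y_{ij})\iota(y_i)\iota(y_j)-1\big)$$
by finitely many terms, each of which is some $y_i^6$ times an operator of bounded supremum norm. By Lemma A.2, applied conditionally on the individuals of kind 3, each such term has expectation $O(\lambda_{a_i}^{-3})$. This is $O(1/n)$ because $n\ge M^{3/2}$. Replacing $\mathcal D$ by $\Psi$ therefore changes (5.7) by $O(1)$.

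Consider a monomial of $\Psi$. Let $s$ be the number of indices in $[k]$ that occur in it. Let $d_1$ be its degree in the variables $y_i$, and $d_2$ its degree in the variables $y_{ij}$. Then
$$d_1+d_2\ge2,\qquad d_2\le\binom s2,\qquad d_1\ge k-s.\tag{5.8}$$
The first inequality holds because $|H|\ge2$ and no factor has a constant term. The second holds because each $y_{ij}$ occurs at most once. For the third, let $i$ be an index that does not occur. It must be covered by a pair $\{i,j\}\in H$ whose factor contributes a positive power of $y_j$ alone. Since $j$ then occurs, different missing indices use different pairs.

Insert the monomial into (5.7) and sum over the sites of the missing indices, using $\sum_{a_i}m_{a_i}=1$. Different choices of the remaining $s$ sites give different monomials in the operators $y_a$ and $y_{aa'}$. Put $p:=n/M^2$. By Lemma A.2 and (5.6), the square of the resulting contribution is at most
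$$Cn^2M^{-s}(n/M)^{-d_1}p^{-d_2}=C\,M^{4-s-d_1}\,p^{2-d_1-d_2}.\tag{5.9}$$

*Step 4: part a).* Let $k\ge4$. If $p\ge1$, then (5.8) shows that (5.9) is bounded. If $p\le1$, we use $pM\ge1$ and $\binom s2+k-s\le q$ to get
$$M^{4-s-d_1}p^{2-d_1-d_2}\le M^{4-k}p^{2-d_2-(k-s)}\le M^{4-k}p^{2-q}=r_k^{-2}.$$
Hence $|\partial_\delta\tilde{\mathbb E}_\delta\Phi|\le C(1+1/r_k)$. For $\delta=c\,(r_k\wedge1)$ with $c$ small, it follows that $|\tilde{\mathbb E}_\delta\Phi-\tilde{\mathbb E}_0\Phi|\le\frac12$.

Let $\Phi$ be the indicator that $\hat V$ is closer to $V_\delta$ than to $V_0$. Then $\tilde{\mathbb E}_0\Phi+\tilde{\mathbb E}_\delta(1-\Phi)\ge\frac12$. In one of the two models, $\hat V$ therefore errs by at least $|V_\delta-V_0|/2$ with probability at least $\frac14$ under Poisson sampling. Lemma A.3 and (5.5) give part a).

*Step 5: part b).* Now $k=3$ and $p\ge M$. By (5.8), the bound (5.9) is $O(1)$ unless $d_1+d_2=2$ and $s+d_1=3$. The quadratic part of $\Psi$ is
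$$\sum_i\big[(y_{ij}-y_i-y_j)(y_{il}-y_i-y_l)+y_i(y_{jl}-y_j-y_l)\big],\qquad\{i,j,l\}=[3].$$
Its monomials with $s+d_1=3$ add up to $\Psi_0:=\sum_i(y_{ij}-y_i)(y_{il}-y_i)$. We cancel $\Psi_0$ by randomising the model.

For each site $a$, choose a probability density $\omega_a$ that is supported in $a$, has height $O(M)$ and is $O(M^2)$-Lipschitz. For $a$ in interval $i$ and $j\ne i$, introduce a parameter $\zeta_{a,j}$ with $|\zeta_{a,j}|\le2\log M$. Move the signed mass $\zeta_{a,j}(\eta m_a/n)^{1/2}$ from histories of kind 1 with density $\omega_a$ to histories of kind 2 with densities $\omega_a$ and $\varphi_j$.

The densities change by $O(M^{3/2}n^{-1/2}\log M)=o(1)$, both uniformly and in their Lipschitz constants. For large $M$ we thus obtain models in $\mathcal P_L$ that satisfy (5.6). Their values are $V_\delta+o(1)$, and the probability of a claim is unchanged.

Put $\Gamma(\delta,\zeta):=\tilde{\mathbb E}_{\delta,\zeta}\Phi(T)$. The derivative $\partial_{a,j}$ with respect to $\zeta_{a,j}$ acts as the operator
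$$(n\eta m_a)^{1/2}\sum_{a'\text{ in interval }j}m_{a'}(y_{aa'}-y_a).$$
Lemma A.2 gives $|\partial_{a,j}\Gamma|\le C$. Moreover, $\sum_a\partial_{a,j}\partial_{a,l}\Gamma$ is exactly the contribution of $\Psi_0$ to (5.7). Consequently,
$$\Big|\partial_\delta\Gamma-\sum_a\partial_{a,j}\partial_{a,l}\Gamma\Big|\le C.\tag{5.10}$$

Let $\mu_\delta$ be the law under which the pairs $(\zeta_{a,j},\zeta_{a,l})$ are independent centred normal vectors with unit variances and correlation $-\delta$. Let $\chi(\zeta):=\prod_{a,j}\chi_0(\zeta_{a,j}/\log M)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[-1,1]$ and is supported in $(-2,2)$. The derivative of a bivariate normal density in the correlation equals its mixed second derivative. Integration by parts therefore gives
$$\partial_\delta\int\chi\Gamma\,\mathrm d\mu_\delta=\int\Big(\chi\,\partial_\delta\Gamma-\sum_a\partial_{a,j}\partial_{a,l}(\chi\Gamma)\Big)\mathrm d\mu_\delta .$$
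The terms containing a derivative of $\chi$ are $O(M)$ in total. They vanish outside a set of $\mu_\delta$-measure $O(Me^{-(\log M)^2/2})$. By (5.10), the derivative above is therefore bounded.

Choose a small constant $\delta>0$ and take $\Phi$ as in Step 4. Then
$$\int\chi\,\Gamma(0,\cdot)\,\mathrm d\mu_0+\int\chi\,(1-\Gamma(\delta,\cdot))\,\mathrm d\mu_\delta\ge\tfrac12-o(1).$$
In one of the models, $\hat V$ thus errs by at least $|V_\delta-V_0|/2-o(1)$ with probability at least $\frac15$ under Poisson sampling. Lemma A.3 completes the proof. ∎

**Remark 5.5.** In Step 1, the expectation of any quadratic function of the counting processes is free of $\delta$. The true univariate and bivariate rates and probabilities are therefore the same for all $\delta$, although the values $V_\delta$ differ. The estimator $\hat\theta_k$ separates these models using only the sampling fluctuations of the table.

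## 6 Consistency in Actuarial Valuation

For a contract $F$ with some order $k\ge4$, let $\gamma(F)$ be the minimum of $\gamma_k$ over these orders. It is attained, because $\gamma_4=2$, $\gamma_k<2$ for $k\ge5$, and $\gamma_k\to2$.

**Theorem 6.1.** *Consider recurrent claims and a contract $F$.*

*a) If all orders of $F$ are at most two, then $F$ can always be valued.*

*b) If the highest order of $F$ is three, then $F$ can be valued when $n/M^3\to0$, and cannot be valued when $n/(M^3\log^2M)\to\infty$.*

*c) In all other cases, $F$ can be valued if and only if $n/M^{\gamma(F)}\to0$.*

*The positive statements hold for every set $\mathcal E$ of transitions.*

**Corollary 6.2.** *For recurrent claims, the following are equivalent.*

*i) $n=o(M^{35/19})$.*

*ii) Every contract can be valued.*

*iii) The law of $X$ can be estimated from the table, consistently in total variation and uniformly over $\mathcal P_L$.*

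*iv) The probability $\mathbb P(X=\emptyset)$ can be estimated from the table, consistently and uniformly over $\mathcal P_L$.*

*For every $\mathcal E$, statement i) implies the other three.*

*Proof of Theorem 6.1.* Under each of the sufficient conditions, $r_k\to0$ for every order $k$ of $F$. Estimate $V(F)$ by $F(\emptyset)$ plus the sum of $\hat\theta_k$ over the orders $k\le k_0$. For fixed $k_0$, Theorem 5.2 shows that the limiting worst-case error is at most the tail of the series of bounds in (4.1). Letting $k_0$ grow sufficiently slowly gives uniform consistency.

The negative part of b) is Theorem 5.3 b). For c), suppose that $n\ge cM^{\gamma(F)}$ along a subsequence, and let $k$ attain $\gamma(F)$. Along this subsequence, $r_k$ is bounded away from zero and eventually $n\ge M^{3/2}$. Theorem 5.3 a) then rules out consistency. ∎

*Proof of Corollary 6.2.* For integers $k\ge3$,
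$$\gamma_k-\frac{35}{19}=\frac{(k-7)(3k-20)}{19(k^2-k-4)}\ge0,$$
with equality only at $k=7$. So i) implies ii). Clearly iii) implies iv). The contract $F=\mathbb 1_{\{X=\emptyset\}}$ has $\Delta_kF\equiv(-1)^k$, so iv) implies i) by Theorem 6.1 c).

To pass from ii) to iii), we use the minimum distance method of Yatracos [17]. The expansion (4.1) also holds for measurable $F$ with $|F|\le1$. Hence the total variation norm of the difference of two laws is at most $\sum_k2^k\|\rho_k-\rho_k'\|_{L^1}$. By the Arzelà–Ascoli theorem, the laws of $X$ under $\mathcal P_L$ have a finite $\varepsilon$-net.

For each pair of net points, choose a contract with $|F|\le1$ whose two values differ by at least their distance minus $\varepsilon$. Estimate the values of these finitely many contracts, and select the net point that fits the estimates best in the maximum norm. If all estimates are accurate to $\varepsilon$, the selected law is within $6\varepsilon$ of the true one. Now let $\varepsilon\to0$ sufficiently slowly. ∎

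## 7 Examples

*Moments of the liability.* Let $B:=\sum_{(t,e)\in X}b_e(t)$, where the discounted benefits $b_e$ are positive and Lipschitz. By inclusion–exclusion, $\Delta_k(B^m)$ is the sum of those terms in the expansion of $B^m$ that involve all $k$ claims. The orders of $B^m$ are thus $1,\dots,m$. The critical exponents for the third to sixth moments are $3$, $2$, $15/8$ and $24/13$. For all higher moments the exponent is $35/19$.

*The cost of a larger portfolio.* For the fourth moment and $M^{7/4}\le n\le M^2$, we have $r_3\le M^{-1/2}\le r_4=(n/M^2)^2$. By Theorems 5.2 and 5.3, the minimax error in this range is of exact order $(n/M^2)^2$. It grows quadratically in the number of individuals pooled into the table.

*A deductible in the number of claims.* Let $F=(|X|-j)^+$ with $j\ge1$. As a function of the number of claims, $F$ has second forward difference $\mathbb 1_{\{|X|=j-1\}}$. Hence $\Delta_kF=(-1)^{k-j-1}\binom{k-2}{j-1}$ for $k>j$, and $\Delta_kF=0$ otherwise. The critical exponent is $35/19$ for $j\le6$ and $\gamma_{j+1}$ for $j>6$. There are therefore sequences of tables from which the cover in excess of ten claims can be valued, while the cover in excess of one claim cannot.

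## 8 Concluding Remarks

An estimated bivariate table supports more valuations than the bivariate rates that it estimates. When $n=o(M^{35/19})$, it allows consistent estimation of the whole law of the claim history, under censoring and without a Markov assumption. As the portfolio grows relative to the grid, this information is lost, beginning with the seventh order. The results are asymptotic, and we have not tried to make the constants small.

Two questions remain open. The first is the logarithmic gap for contracts of highest order three. The second concerns smaller model classes. Our lower bounds are minimax statements, and the least favourable models return to state 1 at fixed dates. If every transition is required to satisfy Assumption 2.1 a), then $n=o(M^{35/19})$ remains sufficient, but we have not shown that it is necessary.

## References

[1] T. Bathke. On the estimation of bivariate conditional transition rates. arXiv:2404.02736, 2024.

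[2] T. Bathke and M. C. Christiansen. Two-dimensional forward and backward transition rates. *European Actuarial Journal* 14, 2024.

[3] T. Bathke and C. Furrer. Non-parametric estimators of scaled cash flows. arXiv:2408.13176, 2024.

[4] M. Brennan, G. Bresler and D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. *Probability Theory and Related Fields* 178, 2020.

[5] G. Bresler, C. Guo and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. *Conference on Learning Theory*, 2024.

[6] G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

[7] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49, 2016.

[8] M. C. Christiansen. On the calculation of prospective and retrospective reserves in non-Markov models. *European Actuarial Journal* 11, 2021.

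[9] M. C. Christiansen and C. Furrer. Extension of as-if-Markov modeling to scaled payments. *Insurance: Mathematics and Economics* 107, 2022.

[10] S. Gong, Z. Li and Q. Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527, 2025.

[11] J. Karjalainen and L. Leskelä. Moment-based parameter estimation in binomial random intersection graph models. arXiv:1704.04278, 2017.

[12] A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268, 2026.

[13] H. Putter and C. Spitoni. Non-parametric estimation of transition probabilities in non-Markov multi-state models: the landmark Aalen–Johansen estimator. *Statistical Methods in Medical Research* 27, 2018.

[14] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *Symposium on Theory of Computing*, 2025.

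[15] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 2008.

[16] Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory* 17, 2020.

[17] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

## A Appendix

The first lemma controls the dependence between the cells of the table.

**Lemma A.1.** *Let $D_1,\dots,D_\beta$ be sets of sizes $v_i\ge3$, and let $\sigma=\sum_i(v_i-2)$.*

*a) Let $|S|=k\ge4$ and $\beta\ge2$. If the $D_i$ are subsets of $S$ that cover all pairs in $S$, then $\sigma\ge k-1$.*

*b) Let $S\ne S'$ be sets of size $k\ge3$, and let $w=|S\cup S'|$. Suppose that the $D_i$ are subsets of $S\cup S'$ that cover every pair contained in $S$ or in $S'$ but not in $S\cap S'$. If $S\cap S'=\emptyset$, suppose also that some $D_i$ has at least two points in each of $S$ and $S'$. Then $\sigma\ge w-3$.*

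*Proof.* Put $\psi(v):=(k-2)\binom v2/\binom k2$. The ratio $(v-2)/\binom v2$ equals $\frac13$ for $v=3,4$ and is strictly decreasing for $v\geq4$. Hence $\psi(v)\le v-2$ for $3\le v\le k$. Also $\psi(2)\le\frac13$ and $\psi(0)=\psi(1)=0$.

a) The covering property gives $\sigma\ge\sum_i\psi(v_i)\ge k-2$. Suppose that $\sigma=k-2$. Since $\beta\ge2$, all $v_i$ are smaller than $k$. The equalities $\psi(v_i)=v_i-2$ then force $k=4$, $v_i=3$ and $\beta=2$. But two triples cannot cover all pairs of four points.

b) Let $j=|S\cap S'|$ and $d=k-j\ge1$, so that $w=j+2d$.

First let $j\le1$. Then all pairs in $S$ and all pairs in $S'$ are covered. With $a_i=|D_i\cap S|$ and $a_i'=|D_i\cap S'|$, this gives
$$\sum_i\big(\psi(a_i)+\psi(a_i')\big)\ge2k-4.$$
If $\min(a_i,a_i')\le1$, the $i$-th term is at most $v_i-2$. Otherwise it is at most $a_i+a_i'-4+\frac23$, which is strictly less than $v_i-2$ because $v_i\ge a_i+a_i'-1$. For $j=1$ we get $\sigma\ge2k-4=w-3$. For $j=0$ the extra hypothesis makes the inequality strict, so $\sigma\ge2k-3=w-3$.

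For $j\ge2$ we use induction on $j$ with $d$ fixed. The case $j=1$ was just treated for $d\geq2$. For $j=d=1$ the conclusion is trivial, since $w=3$.

Suppose that every $D_i$ meeting $S\cap S'$ is a triple. There are $2dj$ pairs consisting of one common and one non-common point, and a triple covers at most two of them. Hence $\sigma\ge dj\ge j+2d-2=w-2$.

Otherwise, some common point lies in a set $D_i$ with $v_i\ge4$. Delete this point from all sets, and refill each triple that has become a pair with another remaining point. The covering property is preserved, $j$ and $w$ decrease by one, and $\sigma$ decreases by at least one. The induction hypothesis gives $\sigma-1\ge w-4$. ∎

The other two lemmas are standard facts about the Poisson distribution.

**Lemma A.2.** *Let $\xi=(\xi_l)$ be a finite family of independent Poisson variables with means $\lambda_l>0$, and let $y_l$ be the forward difference in $\xi_l$. For bounded $\Phi$ and any finite sum over multi-indices $\alpha$,*
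$$\Big|\mathbb E\sum_\alpha c_\alpha\,y^\alpha\Phi(\xi)\Big|\le\|\Phi\|_\infty\Big(\sum_\alpha c_\alpha^2\,\frac{\alpha!}{\lambda^\alpha}\Big)^{1/2}.$$

*Proof.* The likelihood ratio of the means $\lambda+t$ against $\lambda$ is $\ell_t=\prod_le^{-t_l}(1+t_l/\lambda_l)^{\xi_l}$. Let $\mathcal C_\alpha:=\partial_t^\alpha\ell_t|_{t=0}$. Differentiating $\mathbb E[\Phi\ell_t]$ gives $\mathbb E[y^\alpha\Phi]=\mathbb E[\Phi\,\mathcal C_\alpha]$. Since $\mathbb E[\ell_t\ell_{t'}]=\exp(\sum_lt_lt_l'/\lambda_l)$, the $\mathcal C_\alpha$ are orthogonal with $\mathbb E\,\mathcal C_\alpha^2=\alpha!/\lambda^\alpha$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** *Suppose that the probability $\pi$ of at least one claim lies in $[\eta,\frac12]$. Let $\mathbb P$ refer to $n$ individuals, and $\tilde{\mathbb P}$ to a Poisson number of individuals with mean $n$. There is $c>0$ such that, for large $n$ and every set $\mathcal A$ of arrays,*
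$$\mathbb P(T\in\mathcal A)\ge c\,\big(\tilde{\mathbb P}(T\in\mathcal A)-\tfrac19\big).$$

*Proof.* Given the number $\nu$ of individuals with at least one claim, $T$ has the same law in both experiments. Writing $\operatorname{Poi}_\lambda$ for the Poisson mass function, we have
$$\frac{\mathbb P(\nu=j)}{\tilde{\mathbb P}(\nu=j)}=\frac{\operatorname{Poi}_{n(1-\pi)}(n-j)}{\operatorname{Poi}_n(n)}.$$
By Stirling's formula, this ratio is bounded below by a positive constant for $|j-n\pi|\le3\sqrt{n\pi}$. By Chebyshev's inequality, the other values of $\nu$ have $\tilde{\mathbb P}$-probability at most $\frac19$. ∎
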